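\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}

\newcommand{\D}[2]{\mathrm{D}(#1\Vert #2)}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathscr P}
\newcommand{\G}{\mathsf G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\fullseq}{\textsf{Fully-Sequential}}
\newcommand{\semione}{\textsf{Semi-Sequential-1}}
\newcommand{\semitwo}{\textsf{Semi-Sequential-2}}
\newcommand{\eseq}{e^*_{\mathsf{seq}}}
\newcommand{\eone}{e^*_{\mathsf{semi1}}}
\newcommand{\etwo}{e^*_{\mathsf{semi2}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Price of Fixed-Length Samples in\\ Universal Sequential Classification}
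\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In universal binary classification, a test that takes all of its samples sequentially attains two R\'enyi divergences as its error exponents. We determine how much of these exponents can be kept when some sequences have fixed length. Let $\alpha,\beta$ be the ratios of the training lengths to the testing length, and let the alphabet be finite with at least three letters. With fixed-length training sequences, fractions $\xi_0,\xi_1\in(0,1]$ of the two exponents can be guaranteed for all pairs of full-support distributions if and only if $\xi_0\xi_1\le\alpha\beta$. With a fixed-length testing sequence, the condition is $\alpha\beta\xi_0\xi_1\le(1-\xi_0)(1-\xi_1)$. We also find the best constants that compare these setups with the fully sequential one under all continuous type-I exponent constraints. Li and Wang left open when a fixed-length testing sequence costs nothing. For distributions whose probabilities are at least a small $\eps$, we show that the transition occurs when
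$\alpha\beta\big(1+\frac{\alpha+\beta}{\log(1/\eps)}\big)$
equals $\eps^{\frac{\alpha}{1+\alpha}+\frac{\beta}{1+\beta}}$ up to absolute constant factors. The first result is a special case of a general one. For hypotheses defined by equalities among the distributions of several sequences, any subset of which is sequential, the fractions that can be guaranteed on all finite alphabets are characterized by explicit linear programs.
\end{abstract}

\section{Introduction}\label{sec:intro}
A sequential test can make both of its error probabilities decay at the best possible rates, which a fixed-length test cannot do \cite{WW}. This remains true when the distributions $P_0$ and $P_1$ are unknown and are represented by training sequences $T_0$ and $T_1$. Suppose that $\alpha$ samples of $T_0$ and $\beta$ samples of $T_1$ arrive with each sample of the testing sequence $X$, and that the expected stopping time must be at most $n$ for every $(P_0,P_1)$. Then a single sequence of tests attains the type-I and type-II exponents
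\begin{equation}\label{eq:renyi}
E_0=\mathrm D_{b}(P_1\Vert P_0),\qquad E_1=\mathrm D_{a}(P_0\Vert P_1),
\qquad\text{where } a=\frac{\alpha}{1+\alpha},\quad b=\frac{\beta}{1+\beta},
\end{equation}
and no test whose errors vanish for all pairs does better \cite{HLW,LW}. Here $\mathrm D_t$ is the R\'enyi divergence of order $t$.

Often some of the sequences cannot be prolonged. Besides the \fullseq\ setup above, Li and Wang \cite{LW} studied the \semione\ setup, in which only $X$ is sequential, and the \semitwo\ setup, in which only $T_0$ and $T_1$ are. For a continuous constraint $\lambda(P_0,P_1)$ on the type-I exponent, they expressed the optimal type-II exponent of each setup as a nested optimization problem. They showed that \semione\ tests lose nothing when $\lambda$ is constant, and that these tests attain $(E_0,E_1)$ for all pairs exactly when $\alpha\beta\ge1$. The size of the loss in other cases was illustrated numerically, and the analogue of the condition $\alpha\beta\ge1$ for \semitwo\ tests was left open \cite[Sec.~VII-D]{LW}. How close can a test with fixed-length sequences come to the fully sequential exponents?

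We answer this question in three ways, for every finite alphabet with at least three letters. First, we find the fractions $\xi_0,\xi_1\in(0,1]$ for which $(\xi_0E_0,\xi_1E_1)$ can be guaranteed for all pairs with full support (Theorem~\ref{thm:region}). Second, we find those for which a semi-sequential test under the constraint $\xi_0\lambda$ always keeps a fraction $\xi_1$ of the fully sequential type-II exponent under $\lambda$, whichever continuous $\lambda$ is chosen (Theorem~\ref{thm:lambda}). The necessary and sufficient conditions are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Setup & R\'enyi exponents & All constraints $\lambda$\\ \hline
\semione & $\xi_0\xi_1\le\alpha\beta$ & $\xi_0\xi_1\le\alpha\beta(1-\xi_0)$ and $\xi_1\le b$\\
\semitwo & $\alpha\beta\xi_0\xi_1\le(1-\xi_0)(1-\xi_1)$ & $\alpha\beta\xi_0\xi_1\le(1-\xi_0)(1-\xi_1)$ and $\xi_1\le1-b$
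\end{tabular}
\end{center}
For example, whatever $\alpha$ and $\beta$ are, one of the two setups keeps a fraction $(\sqrt5-1)/2$ of both R\'enyi exponents, and this constant cannot be increased.

Third, we consider the class used in \cite{LW}, in which all probabilities are at least a given $\eps$. For small $\eps$, we show that \semitwo\ tests attain $(E_0,E_1)$ on this class when
\begin{equation}\label{eq:Gamma}
\Gamma=\alpha\beta\Big(1+\frac{\alpha+\beta}{\log(1/\eps)}\Big)\eps^{-a-b}
\end{equation}
is below one absolute constant, and fail to do so when it is above another (Theorem~\ref{thm:threshold}). This settles the question of \cite{LW} up to constant factors, uniformly in $\alpha$ and $\beta$.

Theorem~\ref{thm:region} is derived from a general problem with $s$ sequences, any subset of which is sequential, in which each hypothesis specifies which sequences share a distribution. We show that the hardest instances can be built with one letter for each fixed-length sequence and one letter for each unknown distribution. As a result, the fractions that can be guaranteed on all finite alphabets are characterized by linear programs in which no divergence appears (Proposition~\ref{prop:match}). We solve these programs for $M$-ary classification and for outlier testing as well.

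\subsection{Related works}
Fixed-length classification with training sequences was studied by Gutman \cite{Gutman}, and distribution-dependent constraints were introduced by Levitan and Merhav \cite{LM}. Haghifam \emph{et al.} \cite{HTK} considered a sequential testing sequence without a universal bound on the expected stopping time. The exponents \eqref{eq:renyi} go back to Hsu \emph{et al.} \cite{HLW}. They were later extended to outlier testing \cite{DZ} and to sequence matching and $M$-ary classification \cite{ZWWW}, in each case with all sequences sequential. Boroumand and Guill\'en i F\`abregas \cite{BG} studied the role of the training ratio when one of the two distributions is known. Hypotheses described by partitions appear in the work of Yavas \emph{et al.} \cite{YHTS} on bandit feedback. The closest work is \cite{LW}, whose condition $\alpha\beta\ge1$ corresponds to the single point $\xi_0=\xi_1=1$ of our first region.

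Several of our tools are borrowed. Measuring a universal test by the fraction of a benchmark exponent that it guarantees is the competitive minimax approach of Feder and Merhav \cite{FM}. Deciding achievability by the disjointness of divergence balls follows \cite{LM,LW}. The two-phase stopping rule is that of \cite{LW} (see also \cite{LJ}), and we combine it with an exhaustion by compact sets in the manner of Dembo and Peres \cite{DP}. Our contributions are the extremal instances, the reduction to linear programs, and the resulting constants and thresholds.

\subsection{Organization}
Section~\ref{sec:form} formulates the classification problem and its generalization. Section~\ref{sec:general} states the general results, and Section~\ref{sec:main} gives the results on classification and compares the setups. The general converse and achievability are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}. Section~\ref{sec:disc} discusses further applications and the assumptions, and Section~\ref{sec:concl} concludes. Theorem~\ref{thm:threshold} is proved in the Appendix.

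\subsection{Notation}
Logarithms are natural and $[s]=\{1,\dots,s\}$. The alphabet $\cX$ has $d\ge2$ letters, $\cP(\cX)$ is the set of distributions on it, and $\delta_x$ is the point mass at $x$. For $0<\eps<1/d$, $\cP_\eps$ is the set of distributions with all probabilities at least $\eps$, and $\mathcal D_\eps$ is the set of pairs of distinct elements of $\cP_\eps$. Tuples of distributions are written in bold, and $\bm P_S=(P_i)_{i\in S}$. We use the standard estimates of the method of types \cite{CK}.

\section{Problem Formulation}\label{sec:form}
\subsection{Binary Classification}
There are three independent i.i.d.\ sequences $(X,T_0,T_1)$ with \emph{ratios} $(1,\alpha,\beta)$, where $\alpha,\beta>0$. Under hypothesis $\theta\in\{0,1\}$ their distributions are $(P_\theta,P_0,P_1)$, where $P_0\ne P_1$ are unknown and have full support. Let $\sP_\theta$ be the set of these triples.

A set $S$ of the sequences is sequential. Given an index $n$, a sequence with ratio $\alpha_i$ has $\lceil\alpha_ik\rceil$ samples at time $k$ if it is in $S$, and $\lceil\alpha_in\rceil$ samples at all times otherwise. The \fullseq, \semione\ and \semitwo\ setups are $S=\{X,T_0,T_1\}$, $S=\{X\}$ and $S=\{T_0,T_1\}$, respectively.

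A test consists of a stopping time $\tau_n$ and a decision $\hat\theta$ made at that time. We require $\mathbb E_{\bm P}[\tau_n]\le n$ for all $\theta$ and all $\bm P\in\sP_\theta$. The error exponents of a sequence of tests are
\[
e_\theta(\bm P)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_{\bm P}\{\hat\theta\ne\theta\},\qquad \bm P\in\sP_\theta .
\]
The exponents \eqref{eq:renyi} have the variational forms
\begin{equation}\label{eq:var}
E_0=\min_V\{\D{V}{P_0}+\beta\D{V}{P_1}\},\qquad
E_1=\min_V\{\D{V}{P_1}+\alpha\D{V}{P_0}\}.
\end{equation}

\subsection{Testing among Partitions}
More generally, consider $s$ independent i.i.d.\ sequences on $\cX$ with ratios $\alpha_1,\dots,\alpha_s>0$, of which those in $S\subseteq[s]$ are sequential. Write
\[
\D{\bm Q}{\bm P}=\sum_{i=1}^s\alpha_i\D{Q_i}{P_i}.
\]
Let $\Theta$ be a finite set of at least two hypotheses. Each $\theta\in\Theta$ is a partition $\Pi_\theta$ of $[s]$, and no partition refines another. Let $\cM_\theta$ be the compact set of tuples in $\cP(\cX)^s$ that are constant on each block of $\Pi_\theta$. Let $\sP_\theta$ consist of the full-support tuples that lie in $\cM_\theta$ and in no other $\cM_j$. Tests and exponents are defined as above. Binary classification is the case $\Pi_0=\{\{X,T_0\},\{T_1\}\}$, $\Pi_1=\{\{X,T_1\},\{T_0\}\}$.

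For a full-support $\bm P\in\cM_\theta$, define
\begin{equation}\label{eq:E}
E_\theta(\bm P)=\min_{j\ne\theta}\ \min_{\bm V\in\cM_j}\D{\bm V}{\bm P}
=\min_{j\ne\theta}\sum_{B\in\Pi_j}\min_V\sum_{k\in B}\alpha_k\D{V}{P_k}.
\end{equation}
This function is continuous, is positive exactly on $\sP_\theta$, and reduces to \eqref{eq:var} for classification. It is the optimal fully sequential exponent of tests whose errors always vanish. Indeed, the data processing argument of \cite[Sec.~V]{LW} bounds $e_\theta(\bm P)$ by $\D{\bm V}{\bm P}$ on the dense subset $\sP_j$ of $\cM_j$, and Proposition~\ref{prop:ach} below with $S=[s]$ gives achievability.

\begin{definition}
A vector $\bm\xi\in(0,1]^\Theta$ is \emph{achievable on $\cX$} if some sequence of tests has $e_\theta(\bm P)\ge\xi_\theta E_\theta(\bm P)$ for all $\theta\in\Theta$ and all $\bm P\in\sP_\theta$.
\end{definition}

\section{Results for Testing among Partitions}\label{sec:general}
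Further samples cannot separate two tuples that agree on $S$. This leads to the first of two definitions.

\begin{definition}
A \emph{conflict} for $\bm\xi$ on $\cX$ consists of hypotheses $\theta\ne\theta'$ and tuples $\bm P\in\sP_\theta$, $\bm P'\in\sP_{\theta'}$, $\bm Q\in\cP(\cX)^s$ such that $\bm P_S=\bm P'_S=\bm Q_S$ and
\begin{equation}\label{eq:conflict}
\D{\bm Q}{\bm P}<\xi_\theta E_\theta(\bm P),\qquad
\D{\bm Q}{\bm P'}<\xi_{\theta'}E_{\theta'}(\bm P').
\end{equation}
\end{definition}

The second definition does not involve distributions. Fix $\theta\ne\theta'$. Form a bipartite multigraph with the blocks of $\Pi_\theta$ on one side and the blocks of $\Pi_{\theta'}$ on the other, in which sequence $i$ is an edge between the two blocks that contain it. Contract the edges in $S$, and call the resulting vertices \emph{nodes}. Let $u(i)$ be the node of the $\Pi_\theta$-block of $i$, and let $v(i)$ be the node of its $\Pi_{\theta'}$-block. We call $i$ a \emph{link} if $u(i)\ne v(i)$, and write $\mathcal L$ for the set of links. No element of $S$ is a link.

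Give each link $i$ one variable at each end, $z_{i,u(i)}\ge0$ and $z_{i,v(i)}\ge0$. For $f\in\{u,v\}$ and a nonempty $B\subseteq[s]$, let $h_f(B)=0$ if $f$ is constant on $B$, and otherwise let
\begin{equation}\label{eq:h}
h_f(B)=\min\Big\{\sum_{k\in B}\alpha_kz_{i,f(k)}\ :\ i\in\mathcal L,\ \{u(i),v(i)\}=f(B)\Big\},
\end{equation}
with $\min\emptyset=\infty$. We abbreviate $x_i=z_{i,u(i)}$ and $y_i=z_{i,v(i)}$, and set
\[
C=\sum_{i\in\mathcal L}\alpha_ix_i,\qquad C'=\sum_{i\in\mathcal L}\alpha_iy_i,\qquad
H=\min_{j\ne\theta}\sum_{B\in\Pi_j}h_u(B),\qquad
H'=\min_{j\ne\theta'}\sum_{B\in\Pi_j}h_v(B).
\]

\begin{definition}
An \emph{obstruction} for $\bm\xi$ is a pair $\theta\ne\theta'$ together with values of the variables such that
\begin{equation}\label{eq:obst}
C<\xi_\theta H\qquad\text{and}\qquad C'<\xi_{\theta'}H'.
\end{equation}
\end{definition}

Each of $H,H'$ is either identically infinite or a minimum of finitely many linear forms. For a given $\bm\xi$ and a given pair of hypotheses, \eqref{eq:obst} is therefore a linear feasibility problem.

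\begin{proposition}[Converse]\label{prop:conv}
Let $\bm\xi\in(0,1]^\Theta$.
\begin{enumerate}
\item If $\bm\xi$ has a conflict on $\cX$, then it is not achievable on $\cX$.
\item If $\bm\xi$ has an obstruction, then it has a conflict on every alphabet with $d\ge3s$.
\end{enumerate}
\end{proposition}

The conflicts are built from the following distributions. Given a large number $N$ and a \emph{cost} $w:\cX\to[0,\infty)$ with minimum $0$, let $\G(w)$ be the distribution proportional to $e^{-Nw}$. The logarithm of its normalizing constant lies in $[0,\log d]$, and so does the entropy of any $V\in\cP(\cX)$. Hence
\begin{equation}\label{eq:trop}
\Big|\D{V}{\G(w)}-N\sum_xV(x)w(x)\Big|\le\log d .
\end{equation}
In particular, as $N\to\infty$,
\begin{equation}\label{eq:tropmin}
\min_V\sum_k\alpha_k\D{V}{\G(w_k)}=N\min_x\sum_k\alpha_kw_k(x)+O(1).
\end{equation}

\begin{proposition}[Achievability]\label{prop:ach}
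Let $\bm\xi\in(0,1]^\Theta$.
\begin{enumerate}
\item If $\bm\xi$ has no conflict on $\cX$, then it is achievable on $\cX$.
\item If $\bm\xi$ has no obstruction, then it has no conflict on any finite alphabet.
\end{enumerate}
\end{proposition}

The proofs are in Sections~\ref{sec:conv} and~\ref{sec:ach}. Together the two propositions give the following.

\begin{proposition}[Characterization of the achievable fractions]\label{prop:match}
For $\bm\xi\in(0,1]^\Theta$, the following are equivalent: $\bm\xi$ is achievable on every finite alphabet; $\bm\xi$ is achievable on some alphabet with $d\ge3s$; $\bm\xi$ has no obstruction.
\end{proposition}

\section{Main Results on Universal Classification}\label{sec:main}
For binary classification, three letters already give the worst case.

\begin{theorem}[Fractions of the R\'enyi exponents]\label{thm:region}
Let $d\ge3$, $\alpha,\beta>0$ and $(\xi_0,\xi_1)\in(0,1]^2$.
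\begin{enumerate}
\item In the \semione\ setup, $(\xi_0,\xi_1)$ is achievable if and only if $\xi_0\xi_1\le\alpha\beta$.
\item In the \semitwo\ setup, $(\xi_0,\xi_1)$ is achievable if and only if
\begin{equation}\label{eq:semi2}
\alpha\beta\,\xi_0\xi_1\le(1-\xi_0)(1-\xi_1).
\end{equation}
\item If $S$ contains $X$ and a training sequence, then every $(\xi_0,\xi_1)$ is achievable. If $S$ is $\emptyset$, $\{T_0\}$ or $\{T_1\}$, then none is.
\end{enumerate}
\end{theorem}

The first statement of part 3 was obtained on $\mathcal D_\eps$ in \cite{LW}. It is included so that all eight choices of $S$ are covered.

For the next two theorems we recall the main results of \cite{LW}. Restrict $(P_0,P_1)$ to $\mathcal D_\eps$, and write $\sP^\eps_\theta$ for the corresponding subset of $\sP_\theta$. Call $\lambda:\mathcal D_\eps\to(0,\infty)$ \emph{regular} if it extends continuously to $\cP_\eps\times\cP_\eps$, and regard it as a function on $\sP^\eps_0$. By \cite[Thms.~1--3]{LW}, for regular $\lambda$ the largest type-II exponent at $\bm P'\in\sP_1^\eps$ subject to $e_0\ge\lambda$ on $\sP_0^\eps$ is, in the three setups,
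\begin{equation}\label{eq:LW}
\eseq[\lambda]=\min\{E_1,\kappa[\lambda]\},\quad
\eone[\lambda]=\min\{\eseq[\lambda],\mu_{\{X\}}[\lambda]\},\quad
\etwo[\lambda]=\min\{\eseq[\lambda],\mu_{\{T_0,T_1\}}[\lambda]\},
\end{equation}
where
\begin{align}
\kappa[\lambda](\bm P')&=\inf\{\D{\bm V}{\bm P'}:\ \bm V\in\sP_1^\eps,\ \bm P\in\sP_0^\eps,\ \D{\bm V}{\bm P}<\lambda(\bm P)\},\label{eq:kappa}\\
\mu_S[\lambda](\bm P')&=\inf\{\D{\bm Q}{\bm P'}:\ \bm Q\in\cP(\cX)^3,\ \bm P\in\sP_0^\eps,\ \bm Q_S=\bm P_S=\bm P'_S,\ \D{\bm Q}{\bm P}<\lambda(\bm P)\}.\label{eq:mu}
\end{align}
In each setup, one sequence of tests attains these values at all $\bm P'$. The constraint $\lambda=E_0$ is regular, and $\kappa[E_0]=\infty$ by \eqref{eq:E}. Thus $\eseq[E_0]=E_1$.

\begin{theorem}[All type-I constraints]\label{thm:lambda}
Let $d\ge3$, $\alpha,\beta>0$ and $(\xi_0,\xi_1)\in(0,1]^2$.
\begin{enumerate}
\item The inequality $\eone[\xi_0\lambda]\ge\xi_1\eseq[\lambda]$ holds on $\mathcal D_\eps$ for every $\eps$ and every regular $\lambda$ if and only if $\xi_1\le b$ and $\xi_0\xi_1\le\alpha\beta(1-\xi_0)$.
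\item The inequality $\etwo[\xi_0\lambda]\ge\xi_1\eseq[\lambda]$ holds on $\mathcal D_\eps$ for every $\eps$ and every regular $\lambda$ if and only if $\xi_1\le1-b$ and \eqref{eq:semi2} holds.
\end{enumerate}
\end{theorem}

Finally, call $(\alpha,\beta)$ \emph{lossless on $\mathcal D_\eps$} if $\etwo[E_0]=E_1$ on all of $\mathcal D_\eps$, that is, if \semitwo\ tests attain both R\'enyi exponents there.

\begin{theorem}[Threshold for a fixed-length testing sequence]\label{thm:threshold}
For every $d\ge3$ there is $\eps_d>0$ such that the following holds for all $\eps\le\eps_d$ and all $\alpha,\beta>0$, with $\Gamma$ as in \eqref{eq:Gamma}. If $\Gamma\le2^{-11}$, then $(\alpha,\beta)$ is lossless on $\mathcal D_\eps$. If $\Gamma\ge2400$, then it is not.
\end{theorem}

We have not optimized the two constants. The proof is in the Appendix.

\subsection{Proof of Theorem~\ref{thm:region}}\label{sec:pf1}
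\subsubsection{Achievability}
Take $(\theta,\theta')=(0,1)$. The multigraph is a path whose edges are $T_0,X,T_1$ in this order, and $H=h_u(\{X,T_1\})$, $H'=h_v(\{X,T_0\})$.

If $S=\{X\}$, the links are $T_0$ and $T_1$. Writing $x_j,y_j$ for the variables of $T_j$, \eqref{eq:obst} reads
\[
\alpha x_0+\beta x_1<\xi_0(y_1+\beta x_1),\qquad \alpha y_0+\beta y_1<\xi_1(x_0+\alpha y_0).
\]
This implies $\alpha x_0<\xi_0y_1$ and $\beta y_1<\xi_1x_0$, and hence $\alpha\beta<\xi_0\xi_1$.

If $S=\{T_0,T_1\}$, the only link is $X$, and \eqref{eq:obst} reads $x<\xi_0(x+\beta y)$, $y<\xi_1(y+\alpha x)$. Equivalently, $(1-\xi_0)x<\xi_0\beta y$ and $(1-\xi_1)y<\xi_1\alpha x$. This system is solvable exactly when \eqref{eq:semi2} fails, and its solutions are positive.

If $S$ contains $X$ and a training sequence, then $H=0$ or $H'=0$, so there is no obstruction. Proposition~\ref{prop:ach} now gives all the achievability claims.

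\subsubsection{Converse}
We list costs on three letters, and any further letter has cost $K$. Let $p,q>0$. Throughout, $K$ is chosen large first and $N$ afterwards. Consider three examples.
\begin{itemize}
\item[(A)] $W=\G(0,p,q)$, $U_0=\G(K,0,K)$, $U_1=\G(K,K,0)$, with
\[\bm P=(W,W,U_1),\qquad \bm P'=(W,U_0,W),\qquad \bm Q=(W,\delta_2,\delta_3).\]
\item[(B)] $W_0=\G(p,0,K)$, $W_1=\G(q,K,0)$, with
\[\bm P=(W_0,W_0,W_1),\qquad \bm P'=(W_1,W_0,W_1),\qquad \bm Q=(\delta_1,W_0,W_1).\]
\item[(C)] $W=\G(K,1,0)$, $U=\G(0,K,K)$, $U'=\G(0,0,K)$, with
\[\bm P=(W,W,U),\qquad \bm P'=(U',W,U'),\qquad \bm Q=(\delta_2,W,\delta_1).\]
\end{itemize}
By \eqref{eq:trop} and \eqref{eq:tropmin}, the quantities in \eqref{eq:conflict} are $N$ times the following values, up to $O(1)$.
\[
\begin{array}{c|c|cccc}
 &\text{tuples agree on}&\D{\bm Q}{\bm P}&E_0(\bm P)&\D{\bm Q}{\bm P'}&E_1(\bm P')\\ \hline
\text{(A)}&X&\alpha p&q&\beta q&p\\
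\text{(B)}&T_0,T_1&p&p+\beta q&q&q+\alpha p\\
\text{(C)}&T_0&1&K\min\{1,\beta\}&0&\alpha
\end{array}
\]
If $\alpha\beta<\xi_0\xi_1$, then (A) with $\alpha/\xi_0<q/p<\xi_1/\beta$ is a conflict. If \eqref{eq:semi2} fails, then (B) is a conflict when $(p,q)$ is a solution $(x,y)$ of the system above. For $S\subseteq\{T_0\}$, (C) is a conflict for any given $(\xi_0,\xi_1)$, and $S=\{T_1\}$ is symmetric. Part 1 of Proposition~\ref{prop:conv} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lambda}}
\subsubsection{Sufficiency}
Fix $\bm P'=(P_1,P_0,P_1)$ and let $e^*=\eseq[\lambda](\bm P')$. Since $\eseq[\xi_0\lambda]\ge\eseq[\lambda]$, it suffices by \eqref{eq:LW} to show $\mu_S[\xi_0\lambda](\bm P')\ge\xi_1e^*$. So let $\bm P,\bm Q$ be feasible in \eqref{eq:mu} for $\xi_0\lambda$, and put
\[
c=\D{\bm Q}{\bm P}<\xi_0\lambda(\bm P),\qquad c'=\D{\bm Q}{\bm P'}.
\]
We must show that $\xi_1e^*\le c'$.

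Each component of $\bm Q$ can be replaced, without increasing either divergence, by a normalized weighted geometric mean of the corresponding components of $\bm P$ and $\bm P'$. Such a mean lies in $\cP_\eps$ \cite[App.~A]{LW}, so we may assume $\bm Q\in\cP_\eps^3$. Moreover, $\sP_1^\eps$ is dense in $\cM_1\cap\cP_\eps^3$. Hence \eqref{eq:kappa} gives
\begin{equation}\label{eq:obs}
\bm V\in\cM_1\cap\cP_\eps^3,\quad \D{\bm V}{\bm P}<\lambda(\bm P)\qquad\Longrightarrow\qquad e^*\le\D{\bm V}{\bm P'}.
\end{equation}

In the \semione\ setup, $\bm P=(P_1,P_1,U)$ for some $U$, and $\bm Q=(P_1,Q_0,Q_1)$. Let $p=\D{Q_0}{P_1}$ and $q=\D{Q_1}{P_1}$, so that $c\ge\alpha p$ and $c'=\alpha\D{Q_0}{P_0}+\beta q$. The tuple $\bm V=(Q_1,Q_0,Q_1)$ has divergence $c+q$ from $\bm P$ and $c'+q$ from $\bm P'$. If $c+q<\lambda(\bm P)$, then \eqref{eq:obs} gives $e^*\le c'+q\le c'/b\le c'/\xi_1$. Otherwise $c<\xi_0(c+q)$, so $(1-\xi_0)\alpha p<\xi_0q$. Together with $\xi_0\xi_1\le\alpha\beta(1-\xi_0)$, this yields $\xi_1p\le\beta q$. Taking $V=Q_0$ in \eqref{eq:var}, we obtain
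\[
\xi_1e^*\le\xi_1E_1\le\xi_1\big(p+\alpha\D{Q_0}{P_0}\big)\le c'.
\]

In the \semitwo\ setup, $\bm P=(P_0,P_0,P_1)$ and $\bm Q=(Q,P_0,P_1)$. The tuple $\bm V=(Q,P_0,Q)$ has divergence $c+\beta c'$ from $\bm P$ and $(1+\beta)c'$ from $\bm P'$. If $c+\beta c'<\lambda(\bm P)$, then $e^*\le c'/(1-b)\le c'/\xi_1$. Otherwise $(1-\xi_0)c<\xi_0\beta c'$. Condition \eqref{eq:semi2} forces $\xi_0<1$ and then gives $\xi_1\alpha c\le(1-\xi_1)c'$. Hence $\xi_1e^*\le\xi_1E_1\le\xi_1(c'+\alpha c)\le c'$.

\subsubsection{Necessity}
We use examples (A) and (B), with $\eps$ so small that $\bm P,\bm P'\in\cP_\eps^3$. If \eqref{eq:semi2} fails, the conflict (B) shows that $\lambda=E_0$ violates the inequality in part 2.

For the other three cases, let $0<t<\lim_{N\to\infty}E_1(\bm P')/N$, and define
\[
\mathcal A=\{\bm V\in\cM_1:\D{\bm V}{\bm P'}\le Nt\},\qquad
\lambda(\bm R)=\min_{\bm V\in\mathcal A}\D{\bm V}{\bm R}.
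\]
For large $N$, the set $\mathcal A$ is compact, nonempty and disjoint from $\cM_0$. So $\lambda$ is positive and continuous on $\cM_0\cap\cP_\eps^3$, and hence regular. No $\bm V\in\mathcal A$ is feasible in \eqref{eq:kappa}, so $\eseq[\lambda](\bm P')\ge Nt$. By \eqref{eq:mu}, the inequality of the theorem fails at $\bm P'$ as soon as
\begin{equation}\label{eq:viol}
\D{\bm Q}{\bm P'}<\xi_1Nt\qquad\text{and}\qquad \D{\bm Q}{\bm P}<\xi_0\lambda(\bm P).
\end{equation}
In each case below, the first inequality follows from the table and the choice of $t$. For the second, let $\bm V=(V,U,V)\in\mathcal A$ and apply \eqref{eq:trop}. We omit terms that vanish uniformly in $\bm V$ as $N\to\infty$.

\emph{Part 1 with $\xi_1>b$.} Use (A) with $p=1+\beta$, $q=1$ and $\beta/\xi_1<t<1+\beta$. Membership in $\mathcal A$ gives $(1+\beta)V(3)\le t$. The term $\beta\D{V}{U_1}$ then gives $\lambda(\bm P)/N\ge\beta K\big(1-\frac t{1+\beta}\big)$, which exceeds $\alpha p/\xi_0$ for large $K$.

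\emph{Part 1 with $\xi_0\xi_1>\alpha\beta(1-\xi_0)$.} Use (A) with $p=1$, $\alpha(1-\xi_0)/\xi_0<q<\xi_1/\beta$ and $\beta q/\xi_1<t<1$. Membership in $\mathcal A$ gives $\alpha K(1-U(2))\le1$. Since $\D{V}{W}+\beta\D{V}{U_1}\ge E_0(\bm P)$, we get
\[
\D{\bm V}{\bm P}/N\ge q+\alpha U(2)\ge q+\alpha-1/K,
\]
which exceeds $\alpha/\xi_0$ for large $K$.

\emph{Part 2 with $\xi_1>1-b$.} Use (B) with $p=\beta/\alpha$, $q=1$ and $1/\xi_1<t<1+\beta$. Membership in $\mathcal A$ gives $(1+\beta)(1-V(3))\le t$. The term $\D{V}{W_0}$ then gives $\lambda(\bm P)/N\ge K\big(1-\frac t{1+\beta}\big)$, which exceeds $p/\xi_0$ for large $K$.

Thus \eqref{eq:viol} holds in all three cases.\hfill$\square$

\subsection{Comparison}
Let $d\ge3$. Setting $\xi_0=\xi_1$ in Theorem~\ref{thm:region} compares the two semi-sequential setups directly.

\begin{corollary}
The largest $\xi$ for which $(\xi,\xi)$ is achievable is $\min\{1,\sqrt{\alpha\beta}\}$ in the \semione\ setup and $1/(1+\sqrt{\alpha\beta})$ in the \semitwo\ setup. The larger of the two is at least $(\sqrt5-1)/2$, with equality exactly when $\sqrt{\alpha\beta}=(\sqrt5-1)/2$.
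\end{corollary}

For general constraints, Theorem~\ref{thm:lambda} shows that
\[
\eone[a\lambda]\ge b\,\eseq[\lambda]\qquad\text{and}\qquad \etwo[(1-a)\lambda]\ge(1-b)\,\eseq[\lambda]
\]
for every regular $\lambda$. Some relaxation of $\lambda$ is necessary, because no $\xi_1>0$ is allowed when $\xi_0=1$. In particular, for every $\alpha$ and $\beta$, the ratio $\eone[\lambda]/\eseq[\lambda]$ can be made arbitrarily small by the choice of $\eps$, $\lambda$ and the pair. The equality of these exponents, proved in \cite{LW} for constant $\lambda$ and for $\lambda=E_0$ with $\alpha\beta\ge1$, therefore does not extend to all regular $\lambda$, even up to a constant factor.

Finally, let $L=\log(1/\eps)$. If $\alpha=\beta=(\log L-\log\log L+x)/L$ with $x$ fixed, then $\Gamma\to e^{2x}$ as $\eps\to0$. Since $\Gamma$ increases with $\alpha$ and $\beta$, Theorem~\ref{thm:threshold} gives the following.

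\begin{corollary}
For fixed $d\ge3$ and $\eps\to0$, the supremum of those $\alpha$ for which $(\alpha,\alpha)$ is lossless on $\mathcal D_\eps$ is $(\log L-\log\log L+O(1))/L$.
\end{corollary}

This threshold is positive and tends to zero. So the set of $(\alpha,\beta)$ for which a given pair $(P_0,P_1)$ incurs no loss does depend on the pair, a point raised in \cite[Sec.~VII-D]{LW}.

\section{Proof of Proposition~\ref{prop:conv}}\label{sec:conv}
\subsection{A Conflict Excludes Achievability}
Take a conflict and any sequence of tests. For $i\notin S$, choose types of length $\lceil\alpha_in\rceil$ that converge to $Q_i$, and let $\mathcal E_n$ be the event that the fixed-length sequences have these types. Since the three tuples agree on $S$,
\[
\mathbb P_{\bm P}(\mathcal E_n)=e^{-n\D{\bm Q}{\bm P}+o(n)},\qquad
\mathbb P_{\bm P'}(\mathcal E_n)=e^{-n\D{\bm Q}{\bm P'}+o(n)}.
\]
Given $\mathcal E_n$, the fixed-length sequences are uniform on their type classes and the others follow $\bm P_S=\bm P'_S$. The conditional law of the decision is therefore the same under $\bm P$ and $\bm P'$. For each $n$, one of the events $\{\hat\theta\ne\theta\}$ and $\{\hat\theta\ne\theta'\}$ has conditional probability at least $1/2$, and the same one does for infinitely many $n$. Hence $e_\theta(\bm P)\le\D{\bm Q}{\bm P}$ or $e_{\theta'}(\bm P')\le\D{\bm Q}{\bm P'}$. By \eqref{eq:conflict}, the tests do not achieve $\bm\xi$.

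\subsection{An Obstruction Gives a Conflict}
There are at most $s$ links and at most $2s$ nodes. As $d\ge3s$, we can choose distinct letters $\ell_i$ for the links $i$ and $m_c$ for the nodes $c$. For each node $c$, define a cost by
\[
w_c(m_c)=0,\qquad w_c(\ell_i)=z_{i,c}\ \text{ if $c$ is an end of link $i$},\qquad w_c=K\ \text{ on all other letters}.
\]
Let $P_i=\G(w_{u(i)})$ and $P_i'=\G(w_{v(i)})$. Let $Q_i=\delta_{\ell_i}$ for links, and $Q_i=P_i=P'_i$ for all other $i$. Then $\bm P\in\cM_\theta$, $\bm P'\in\cM_{\theta'}$, and the three tuples agree on $S$. By \eqref{eq:trop},
\[
\D{\bm Q}{\bm P}=NC+O(1),\qquad \D{\bm Q}{\bm P'}=NC'+O(1).
\]

Let $K'=K\min_k\alpha_k$, and let $B$ be a block on which $u$ is not constant. The sum $\sum_{k\in B}\alpha_kw_{u(k)}(x)$ contains a term $\alpha_kK$ unless $x=\ell_i$ for a link $i$ with $\{u(i),v(i)\}=u(B)$. In that case it is one of the sums in \eqref{eq:h}. Its minimum over $x$ is thus at least $\min\{h_u(B),K'\}$. By \eqref{eq:E} and \eqref{eq:tropmin}, and by the same argument for $v$,
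\[
E_\theta(\bm P)\ge N\min\{H,K'\}-O(1),\qquad E_{\theta'}(\bm P')\ge N\min\{H',K'\}-O(1).
\]
Choose $K$ so that $K'>\max\{C/\xi_\theta,\,C'/\xi_{\theta'}\}$. Then \eqref{eq:obst} implies \eqref{eq:conflict} for large $N$. In particular $E_\theta(\bm P)$ and $E_{\theta'}(\bm P')$ are positive, so $\bm P\in\sP_\theta$ and $\bm P'\in\sP_{\theta'}$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:ach}}\label{sec:ach}
\subsection{Proposed Test}
Suppose that $\bm\xi$ has no conflict on $\cX$. For an integer $m>d$, let $\mathcal K_{\theta,m}$ be the set of tuples $\bm Q$ for which there is $\bm P\in\cM_\theta\cap\cP_{1/m}^s$ with
\[
\bm Q_S=\bm P_S\qquad\text{and}\qquad \D{\bm Q}{\bm P}\le\xi_\theta E_\theta(\bm P)-1/m .
\]
Any such $\bm P$ has $E_\theta(\bm P)>0$ and so lies in $\sP_\theta$. Each $\mathcal K_{\theta,m}$ is the projection of a compact set, and hence compact. For fixed $m$ these sets are pairwise disjoint, because a common point would give a conflict. Their pairwise $\ell_1$-distances are therefore positive, where the distance to an empty set is $\infty$. Let $m=m(n)$ tend to infinity so slowly that these distances exceed $2n^{-1/4}$ for all large $n$.

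For $n=1$ the test stops at once. For $n\ge2$, let $\hat{\bm Q}$ denote the current tuple of empirical distributions, and let
\[
\eta_n=\frac{2\log n+d\sum_{i}\log(\lceil\alpha_in\rceil+1)}{n-1}.
\]
At time $n-1$, if $\D{\hat{\bm Q}}{\bm V}<\eta_n$ for some $j\in\Theta$ and $\bm V\in\sP_j$, the test stops and outputs one such $j$. Otherwise it continues to time $n^2$ and outputs a $j$ for which $\mathcal K_{j,m}$ is nearest to $\hat{\bm Q}$.

\subsection{Performance Analysis}
Let $\bm P\in\sP_\theta$.

\subsubsection{Expected stopping time}
The test continues only if $\D{\hat{\bm Q}}{\bm P}\ge\eta_n$ at time $n-1$. This has probability at most $\prod_i(\lceil\alpha_in\rceil+1)^de^{-(n-1)\eta_n}=n^{-2}$. Hence $\mathbb E_{\bm P}[\tau_n]\le n$.

\subsubsection{Error exponents}
If an error occurs at time $n-1$, Pinsker's inequality shows that $\hat{\bm Q}$ is within $O(\sqrt{\eta_n})$ of $\bigcup_{j\ne\theta}\cM_j$. Since $\D{\cdot}{\bm P}$ is uniformly continuous, it follows that $\D{\hat{\bm Q}}{\bm P}\ge E_\theta(\bm P)-o(1)$. This event has exponent at least $E_\theta(\bm P)$.

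Now let $n$ be so large that $\bm P\in\cP_{1/m}^s$ and the sets $\mathcal K_{j,m}$ are more than $2n^{-1/4}$ apart. Suppose that at time $n^2$,
\[
\Vert\hat{\bm Q}_S-\bm P_S\Vert_1\le n^{-1/4}\qquad\text{and}\qquad
\sum_{i\notin S}\alpha_i\D{\hat Q_i}{P_i}\le\xi_\theta E_\theta(\bm P)-1/m .
\]
Replacing $\hat{\bm Q}_S$ by $\bm P_S$ gives a point of $\mathcal K_{\theta,m}$ within $n^{-1/4}$ of $\hat{\bm Q}$, so the decision is correct. The first condition fails with probability $e^{-\Omega(n^{3/2})}$. The failure of the second has exponent at least $\xi_\theta E_\theta(\bm P)$, because $m\to\infty$. Thus $e_\theta(\bm P)\ge\xi_\theta E_\theta(\bm P)$, which proves part 1.

\subsection{A Conflict Gives an Obstruction}
Take a conflict on any alphabet. The tuple $\bm P$ assigns a distribution to each block of $\Pi_\theta$, and $\bm P'$ assigns one to each block of $\Pi_{\theta'}$. Since $\bm P_S=\bm P'_S$, blocks joined by an edge in $S$ receive the same distribution. Each node $c$ therefore has a distribution $W_c$, with $P_i=W_{u(i)}$ and $P'_i=W_{v(i)}$.

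For each link $i$ and each of its ends $c$, set $z_{i,c}=\D{Q_i}{W_c}$. Then $C\le\D{\bm Q}{\bm P}$ and $C'\le\D{\bm Q}{\bm P'}$. For every block $B$,
\[
\min_V\sum_{k\in B}\alpha_k\D{V}{P_k}\le h_u(B).
\]
Indeed, both sides vanish if $u$ is constant on $B$, and otherwise each sum in \eqref{eq:h} is the value of the objective at $V=Q_i$. Thus $E_\theta(\bm P)\le H$, and likewise $E_{\theta'}(\bm P')\le H'$. So \eqref{eq:conflict} implies \eqref{eq:obst}, which proves part 2.\hfill$\square$

\section{Discussion}\label{sec:disc}
\subsection{More than Two Hypotheses}
In $M$-ary classification there is one training sequence $T_\theta$ for each of the $M$ hypotheses, and the only block of $\Pi_\theta$ that is not a singleton is $\{X,T_\theta\}$.

\begin{corollary}[$M$-ary classification]\label{cor:Mary}
A vector $\bm\xi\in(0,1]^\Theta$ is achievable on every finite alphabet if and only if, for all $\theta\ne\theta'$, the pair $(\xi_\theta,\xi_{\theta'})$ is achievable according to Theorem~\ref{thm:region} for the sequences $(X,T_\theta,T_{\theta'})$.
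\end{corollary}
\begin{proof}
For $j\notin\{\theta,\theta'\}$, the edge $T_j$ forms its own component of the multigraph. Hence $h_u(\{X,T_j\})=h_v(\{X,T_j\})=\infty$, and $H,H'$ are those of the binary problem. The variables of $T_j$ appear only in $C$ and $C'$, so they may be set to zero. Now apply Proposition~\ref{prop:match}.
\end{proof}

In outlier testing \cite{LNV,DZ}, exactly one of $s$ sequences has a different distribution from the rest. Thus $\Theta=[s]$ and $\Pi_\theta=\{\{\theta\},[s]\setminus\{\theta\}\}$. Here two fixed-length sequences already cost a factor $s-2$.

\begin{corollary}[Outlier testing]
Let $s\ge4$ and $\alpha_i=1$ for all $i$. The largest common fraction $\xi$ achievable on every finite alphabet is $1$ if $|S|\ge s-1$, and $1/(s-2)$ if $2\le|S|\le s-2$. If $|S|\le1$, no positive fraction is achievable on every finite alphabet.
\end{corollary}
\begin{proof}
Relabel the sequences so that $(\theta,\theta')=(1,2)$. The multigraph is a path consisting of edge $1$, the parallel edges $3,\dots,s$, and edge $2$.

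Suppose $S$ meets $\{3,\dots,s\}$. If it also meets $\{1,2\}$, then $H=0$ or $H'=0$, and there is no obstruction. Otherwise \eqref{eq:obst} reads
\[
x_1+x_2<\xi\big(x_1+(s-2)y_1\big),\qquad y_1+y_2<\xi\big(y_2+(s-2)x_2\big),
\]
which is solvable exactly when $\xi>1/(s-2)$.

If $S=\{1,2\}$, then $H=\min_{i\ge3}(y_i+(s-2)x_i)$ and $H'=\min_{i\ge3}(x_i+(s-2)y_i)$. Averaging gives $H+H'\le\frac{s-1}{s-2}(C+C')$. An obstruction thus needs $\xi>\frac{s-2}{s-1}\ge\frac1{s-2}$.

If $S\subseteq\{1\}$, then $H'=\infty$, and $H$ is either $\infty$ or $\min_{i\ge3}(y_i+(s-2)x_i)$. Taking all $x_i=0$ and all $y_i=1$ gives an obstruction for every $\xi>0$. The case $S=\{2\}$ is symmetric.

The claim follows from Proposition~\ref{prop:match} by letting $\{\theta,\theta'\}$ range over all pairs.
\end{proof}

\subsection{Choosing the Sequential Sequences Adaptively}
Consider $M$-ary classification with all training ratios equal to $\alpha<1$. By Corollary~\ref{cor:Mary}, making $X$ alone sequential gives the common fraction $\alpha$. Making $X$ and $M-1$ training sequences sequential gives the fraction $1$. With fewer than $M$ sequential sequences the fraction $\alpha$ cannot be improved, even if they are chosen after looking at the data.

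\begin{proposition}
Let $M\ge2$, $\alpha<1$ and $d\ge M+1$. Suppose that a test observes $n$ samples of $X$ and $\lceil\alpha n\rceil$ samples of each $T_j$. It then adaptively opens at most $M-1$ sequences, one at a time, where opening a sequence reveals its whole infinite continuation. If a sequence of such tests has $e_\theta\ge\xi E_\theta$ on $\sP_\theta$ for all $\theta$, then $\xi\le\alpha$.
\end{proposition}
\begin{proof}
We may assume that exactly $M-1$ sequences are opened. Identify $\Theta\cup\{*\}$ with a subset of $\cX$, and let $K=\alpha^{-3}$. Define distributions of the form $\G(w)$ as follows. The distribution $W$ has cost $0$ at $*$ and $1$ elsewhere. The distribution $U_j$ has cost $0$ at $j$ and $K$ elsewhere. The distribution $U'_j$ has the costs of $U_j$, except that its cost at $*$ is $1/\alpha$.

Let $\mathcal E_n$ be the event that the initial samples of $X$ all equal $*$ and those of each $T_j$ all equal $j$. Run the test on these initial samples, with continuations drawn from $W$ for $X$ and from $U_j$ for $T_j$. Some ordered list of sequences is opened with probability at least $1/(M+1)!$ for infinitely many $n$. This probability does not depend on the distribution of the last listed sequence or of the unlisted ones. We define $\bm P\in\sP_\theta$ and $\bm P'\in\sP_{\theta'}$ according to the list, with $T_j\sim U_j$ unless stated otherwise.
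\begin{itemize}
\item If the list contains $X$, it omits two sequences $T_\theta$ and $T_{\theta'}$. Let $X,T_\theta\sim W$ under $\bm P$, and $X,T_{\theta'}\sim W$ under $\bm P'$.
\item Otherwise the list ends with some $T_\theta$ and omits some $T_{\theta'}$. Let $X,T_\theta\sim U'_\theta$ under $\bm P$. Let $T_\theta\sim U_\theta'$ and $X,T_{\theta'}\sim W$ under $\bm P'$.
\end{itemize}
The two tuples agree on the listed sequences. Given $\mathcal E_n$, the probability of opening this list and making a given decision is therefore the same under both. So under one of the two tuples, the conditional error probability is at least $1/(2(M+1)!)$ infinitely often. The error exponent at that tuple is at most the exponent of $\mathcal E_n$.

We evaluate these exponents up to $O(1)$ using \eqref{eq:trop} and \eqref{eq:tropmin}. For a tuple with $X\sim W$, the exponent of $\mathcal E_n$ is $\alpha N$ and the value of \eqref{eq:E} is $N$. For the tuple with $X\sim U'_\theta$, the exponent of $\mathcal E_n$ is $N/\alpha$ and the value of \eqref{eq:E} is at least $\alpha KN=N/\alpha^2$. In both cases $\xi\le\alpha+O(1/N)$, and $N$ is arbitrary.
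\end{proof}

\subsection{Assumptions on the Alphabet and the Distributions}
The sufficiency parts of Theorems~\ref{thm:region}--\ref{thm:threshold} also hold for $d=2$. We make no claim of sharpness in that case.

A conflict involves only two full-support tuples, so it persists on $\mathcal D_\eps$ for all small $\eps$. The regions of Theorem~\ref{thm:region} are therefore the largest that are valid for all $\eps$. Our extremal instances approach the boundary of the simplex, and for a fixed $\eps$ the regions can be larger. Theorem~\ref{thm:threshold} describes this effect for the point $(1,1)$ in the \semitwo\ setup, but it does not give the exact boundary. The full regions for a fixed $\eps$ remain open.

\section{Conclusion}\label{sec:concl}
For hypotheses defined by partitions, we characterized by linear programs the fractions of the fully sequential exponents that can be guaranteed on all finite alphabets when some sequences have fixed length. For binary classification on at least three letters, we obtained the exact worst-case loss of both semi-sequential setups, for the R\'enyi exponents and over all regular type-I constraints. For small $\eps$, we also located, up to absolute constant factors in $\Gamma$, the training ratios at which a fixed-length testing sequence starts to cause a loss on $\mathcal D_\eps$.

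The linear programs rely on the freedom to give letters arbitrarily small probabilities. It would be interesting to know what replaces them in parametric families, where this freedom is absent.

\appendices
\section{Proof of Theorem~\ref{thm:threshold}}
Let $L=\log(1/\eps)\ge2$. Below, ``small $\eps$'' refers to a bound that depends only on $d$.

Call $Q$ \emph{bad} for a pair $(P_0,P_1)$ if $\D{Q}{P_0}<E_0$ and $\D{Q}{P_1}<E_1$. By \eqref{eq:LW} and \eqref{eq:mu}, $(\alpha,\beta)$ is lossless on $\mathcal D_\eps$ if and only if no pair in $\mathcal D_\eps$ has a bad $Q$. This property and $\Gamma$ are both symmetric in $\alpha$ and $\beta$, so we assume $\alpha\le\beta$. By \eqref{eq:var}, the property is preserved when $\alpha$ decreases.

\subsection{Tilted Distributions}
For $t\in[0,1]$, let $P_t=e^{\psi(t)}P_0^{1-t}P_1^t$, where $\psi(t)$ makes $P_t$ a distribution. For any $Q$, write $A_0=\D{Q}{P_0}$ and $A_1=\D{Q}{P_1}$. Then
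\begin{equation}\label{eq:tilt}
(1-t)A_0+tA_1=\D{Q}{P_t}+\psi(t).
\end{equation}
Hence $E_0=(1+\beta)\psi(b)$ and $E_1=(1+\alpha)\psi(1-a)$, and for every $Q$,
\begin{equation}\label{eq:id}
E_0=A_0+\beta A_1-(1+\beta)\D{Q}{P_b},\qquad
E_1=A_1+\alpha A_0-(1+\alpha)\D{Q}{P_{1-a}}.
\end{equation}
In particular,
\begin{equation}\label{eq:bad}
Q\text{ is bad}\quad\Longleftrightarrow\quad \D{Q}{P_b}<bA_1\ \text{ and }\ \D{Q}{P_{1-a}}<aA_0 .
\end{equation}
Let $\Var_t=-\psi''(t)$ be the variance of $\log(P_1/P_0)$ under $P_t$. Differentiating in $\rho$ shows that
\begin{equation}\label{eq:int}
\D{P_\rho}{P_t}=\int_t^\rho(x-t)\Var_x\,dx .
\end{equation}

The next lemma is the main estimate. Its first part uses the variance comparison of Holley and Stroock \cite{HS}, and its second part adapts the proof of Bennett's inequality \cite{Bennett}.

\begin{lemma}\label{lem:key}
Let $(P_0,P_1)\in\mathcal D_\eps$ and $0<t<\rho<1$. Put $\sigma=1-t/\rho$ and $A=\D{P_\rho}{P_0}$.
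\begin{enumerate}
\item $\D{P_\rho}{P_t}\ge\sigma^2\eps^tA$.
\item If $\rho L\ge1$, then $e^{\D{P_\rho}{P_t}}-1\ge\frac14\,\sigma\min\{1,\sigma\rho L\}\,\eps^tA$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le x\le x'<1$, let $g=(x'-x)/(1-x)$. The distribution $P_{x'}$ is proportional to $P_x^{1-g}P_1^g$, whose total mass is at most $1$. Therefore
\begin{equation}\label{eq:dom}
P_{x'}\ge\eps^gP_x .
\end{equation}
For $x\in[0,\rho]$ take $x'=t+\sigma x$. Then $g=t(1-x/\rho)/(1-x)\in[0,t]$. A variance is a minimum of second moments, so \eqref{eq:dom} gives $\Var_{x'}\ge\eps^t\Var_x$. By \eqref{eq:int},
\[
\D{P_\rho}{P_t}=\sigma^2\int_0^\rho x\,\Var_{t+\sigma x}\,dx\ge\sigma^2\eps^t\int_0^\rho x\,\Var_x\,dx=\sigma^2\eps^tA .
\]

For part 2, consider $Y=A+\log(P_0/P_\rho)$ under $P_\rho$. It satisfies $\mathbb EY=0$ and $\mathbb Ee^Y=e^A$. By \eqref{eq:dom}, $Y\le m:=A+\rho L$. Since $P_t$ is proportional to $P_\rho e^{\sigma Y}$, we have $\D{P_\rho}{P_t}=\log\mathbb Ee^{\sigma Y}$.

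Let $\phi(y)=e^y-1-y$, $k=\phi(\sigma m)/\phi(m)$ and $f(y)=\phi(\sigma y)-k\phi(y)$. Then $f(0)=f'(0)=f(m)=0$. The function $f''(y)=\sigma^2e^{\sigma y}-ke^y$ changes sign once, from positive to negative, and by Rolle's theorem it does so in $(0,m)$. So $f$ is convex and nonnegative up to that point, and concave from there to $m$. Thus $f\ge0$ on $(-\infty,m]$, and
\[
e^{\D{P_\rho}{P_t}}-1=\mathbb E\phi(\sigma Y)\ge k\,\mathbb E\phi(Y)=k(e^A-1).
\]
For $y\ge0$, the quantity $e^{-y}\phi(y)=\int_0^yxe^{-x}dx$ lies between $(1-2/e)\min\{1,y\}^2$ and $1$. As $1-2/e>1/4$ and $(1-\sigma)\rho=t$, we get
\[
k(e^A-1)\ge\tfrac14e^{-(1-\sigma)m}\min\{1,\sigma m\}^2(e^A-1)
=\tfrac14\,\eps^t(1-e^{-A})\,e^{\sigma A}\min\{1,\sigma m\}^2 .
\]
Now $1-e^{-A}\ge A/(1+A)$. Also $e^{\sigma A}\min\{1,\sigma m\}\ge\sigma(1+A)$, because $m\ge1+A$ and $e^{\sigma A}\ge1+\sigma A$. The remaining factor $\min\{1,\sigma m\}$ is at least $\min\{1,\sigma\rho L\}$.
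\end{proof}

\subsection{No Loss When $\Gamma\le2^{-11}$}
Fix a pair in $\mathcal D_\eps$, and let $r=8\beta\eps^{-a}$ and $\rho=r/(1+r)$. The assumption gives
\[
\alpha\le1,\qquad \beta/r\le1/8,\qquad \alpha r\le8\Gamma\eps^b\le\eps^b/8 .
\]
In particular $b<\rho<1-a$. In this subsection, $A_0$ and $A_1$ are evaluated at $Q=P_\rho$.

By \eqref{eq:tilt}, $P_\rho$ minimizes $\D{Q}{P_0}+r\D{Q}{P_1}$. So there is no bad $Q$ if $E_0+rE_1\le A_0+rA_1$. By \eqref{eq:id}, it suffices to prove
\begin{equation}\label{eq:two}
r(1+\alpha)\D{P_\rho}{P_{1-a}}\ge\beta A_1
\qquad\text{and}\qquad
(1+\beta)\D{P_\rho}{P_b}\ge\alpha rA_0 .
\end{equation}

For the first inequality, apply part 1 of Lemma~\ref{lem:key} with $P_0$ and $P_1$ exchanged and with $(a,1-\rho)$ in place of $(t,\rho)$. Then $\sigma=(1-\alpha r)/(1+\alpha)$, so $(1+\alpha)\sigma^2\ge1/8$. The left side is therefore at least $r\eps^aA_1/8=\beta A_1$.

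For the second, take $t=b$, so that $\sigma=(1-\beta/r)/(1+\beta)$. If $\beta\le1$, then $(1+\beta)\sigma^2\ge1/8$, and part 1 of the lemma bounds the left side below by $\eps^bA_0/8\ge\alpha rA_0$.

If $\beta>1$, then $\sigma\ge1/(4\beta)$ and $\rho\ge1/2$. Put $y=8\alpha\eps^{-a}A_0$. Part 2 of the lemma gives
\[
e^{\D{P_\rho}{P_b}}-1\ge\frac{\eps^bA_0}{128\,\beta(1+\beta/L)}\ge\frac{\alpha\eps^{-a}A_0}{128\,\Gamma}\ge2y .
\]
Since $A_0\le L$ and $b\ge1/2$, we have $y\le8\Gamma Le^{-L/2}\le1$. Hence $\D{P_\rho}{P_b}\ge\log(1+2y)\ge y=\alpha rA_0/\beta$. This proves \eqref{eq:two}.

\subsection{Loss When $\Gamma\ge2400$}
Let $\zeta=3\eps$. We construct pairs on two or three letters. To reach $d$ letters, split the first letter into equal parts, which changes none of the divergences between the distributions below. For small $\eps$, the resulting pairs lie in $\mathcal D_\eps$.

\subsubsection{The case $\beta\le1$}
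Here $a\le b\le1/2$, and
\[
ab\ge\alpha\beta/4\ge300\,\eps^{a+b}\ge100\,\zeta^{a+b}.
\]
Since $a\zeta^{-a}\le b\zeta^{-b}$, this gives $\zeta^b\le b/10$. The number $y=3\zeta^b/b$ therefore satisfies $\zeta\le y\le1$ and $y\le0.03\,a\zeta^{-a}$. Take
\[
P_0\propto(1,1,\zeta),\qquad P_1\propto(1,\zeta,y),\qquad Q=\delta_1 .
\]
Then $A_0\ge\log2$ and $A_1\ge\log(1+y)\ge y\log2$. We check the two conditions in \eqref{eq:bad}. First,
\[
\D{Q}{P_b}\le\zeta^b+\zeta^{1-b}y^b\le2\zeta^b<3\zeta^b\log2\le bA_1 .
\]
Second, $\D{Q}{P_{1-a}}\le\zeta^{1-a}+\zeta^ay^{1-a}$. The last term is at most $\sqrt{0.03}\,a^{1-a}\le\sqrt{0.03}\,e^{1/e}a\le a/3$. If $a\le1/4$, then $\zeta^{1-a}\le\zeta^{a+b}\le a/3$. If $a>1/4$, then $\zeta^{1-a}\le\zeta^b\le1/20\le a/3$. Hence
\[
\D{Q}{P_{1-a}}\le2a/3<a\log2\le aA_0,
\]
and $Q$ is bad.

\subsubsection{The case $\beta>1$}
We assume that $(\alpha,\beta)$ is lossless and show that $\Gamma<2400$.

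Every pair without a bad $Q$ satisfies
\begin{equation}\label{eq:nec}
bE_1\le\D{P_1}{P_b}.
\end{equation}
To see this, note that $\D{P_\rho}{P_0}$ is continuous and strictly increasing in $\rho$. By \eqref{eq:id}, it is below $E_0$ at $\rho=b$ and above $E_0$ at $\rho=1$. So it equals $E_0$ at some $\rho^*\in(b,1)$. As $P_\rho$ is not bad for $\rho<\rho^*$, we have $E_1\le\D{P_{\rho^*}}{P_1}$. By \eqref{eq:id} and \eqref{eq:int}, $b\,\D{P_{\rho^*}}{P_1}=\D{P_{\rho^*}}{P_b}\le\D{P_1}{P_b}$, which gives \eqref{eq:nec}.

Suppose first that $\alpha\le1/L$. Let $\gamma=\min\{\beta,L/2\}\ge1$, and take
\[
P_0\propto(1,e^\gamma),\qquad P_1\propto(1,\zeta),\qquad\text{so that}\qquad P_t\propto(1,e^{(1-t)\gamma}\zeta^t).
\]
For $t\ge b$, the odds of the second letter are at most $\omega:=9\eps^b$. Bounding the divergence by the largest log-likelihood ratio gives $\D{P_1}{P_b}\le\log(1+\omega)\le\omega$. Also $\Var_t\le4L^2\omega$ for $t\ge b$, so \eqref{eq:int} gives $\D{P_1}{P_b}\le2\omega L^2/\beta^2$. For either value of $\gamma$, it follows that
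\[
\D{P_1}{P_b}\le8\omega\gamma^2/\beta^2 .
\]
On the other hand, $a\le1/L$ implies $P_{1-a}(2)\le3e^2\eps$. The divergence $\D{P_{1-a}}{P_0}$ is at least $\gamma P_{1-a}(1)$ minus the entropy of $P_{1-a}$, and hence at least $\gamma/2$ for small $\eps$. By \eqref{eq:id} with $Q=P_{1-a}$, we get $E_1\ge\alpha\gamma/2$. Since $b\ge1/2$, \eqref{eq:nec} now yields
\begin{equation}\label{eq:last}
\alpha\beta^2/\gamma\le288\,\eps^b .
\end{equation}
Finally, $1+(\alpha+\beta)/L\le2\beta/\gamma$ and $\eps^{-a}\le e$. Hence $\Gamma\le576e<2400$.

If instead $\alpha>1/L$, then $(1/L,\beta)$ is lossless as well. Applying \eqref{eq:last} to it gives $1/L\le288\sqrt\eps$, which is false for small $\eps$. This completes the proof.\hfill$\square$

\end{document}
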